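# Below Treewidth: A Three-Quarters Exponent for Andrásfai Queries, and Exchange Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tree decompositions evaluate a conjunctive query with Gaifman graph $G$ over a domain of size $d$ with exponent $\mathit{tw}(G)+1$. We show that for some graphs this exponent is too large by a constant factor, even in the worst case and without fast matrix multiplication. The Andrásfai graph $A_k$ has $\mathit{tw}+1=2k-1$. Yet for $k\ge3$, a minimum-weight answer can be found in time $d^{(3k-1)/2}$ times a polynomial in the query size. For odd $k$, this is optimal among combinatorial algorithms under the Combinatorial Clique Hypothesis. We also obtain queries whose exponent in the relation size is asymptotically at most three quarters of their adaptive width, and hence of their submodular width.

Finally, we introduce exchange width, a minor-monotone parameter between $\frac23(\mathit{tw}+1)$ and $\mathit{tw}+1$. It bounds the exponent in $d$ of every fixed query. For every fixed bound, there exists a linear-time algorithm that checks it.

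## 1 Introduction

Research on the evaluation of conjunctive queries (CQs) has long sought width measures that are small and can still be checked efficiently. Lanzinger, Okulmus, Pichler, Selzer and Gottlob [16] pursue this goal by relaxing the special condition of hypertree width ($\mathit{hw}$). Their soft hypertree width ($\mathit{shw}$) starts a hierarchy that converges to generalised hypertree width. Further down lie fractional hypertree width and the submodular, entropic and adaptive widths (see [15, 18]):

$$\mathit{adw}\le \mathit{entw}\le \mathit{subw}\le \mathit{fhw}\le \mathit{ghw}=\mathit{shw}^\infty\le \mathit{shw}\le \mathit{hw}.$$

All these measures charge for the bags of a tree decomposition. When relations are dense over a domain of size $d$, a bag with $b$ variables has about $d^b$ assignments. We are then left with the classical bound $d^{\mathit{tw}+1}$, however the decomposition is relaxed or selected. This raises the question of whether tree decompositions themselves lose something in the exponent.

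There is evidence that they do not. Under the Exponential Time Hypothesis, at most a logarithmic factor can be gained [17]. Under hyperclique hypotheses, every treewidth of at least three has patterns for which $\mathit{tw}+1$ is optimal [9]. For monotone arithmetic circuits it is optimal for every pattern [14], and entropic width is a lower bound for $(\min,+)$ circuits [13]. Known improvements use fast matrix multiplication [2] or random inputs [24]. Recent work still reports submodular width as the best exponent known for combinatorial algorithms [1, 8].

In this work, we show that a quarter of the exponent can be lost. The framework of [16] places a preference order on decompositions. We place one on *answers*. In the most preferred answer, each variable is a function of its neighbours. On suitable graphs, these functions combine to behave like the three relations of a triangle query.

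*Contributions.*

- Given a *cyclic ordering* of an $n$-vertex Gaifman graph, we find a minimum-weight answer in time $d^{n/2}$ times a polynomial in the input size (Theorem 2). Every graph of circular chromatic number below three has such an ordering.
- For Andrásfai graphs with $k\ge3$, this lowers the exponent from $2k-1$ to $(3k-1)/2$. The bound extends to constant-delay enumeration and is conditionally optimal for odd $k$ (Theorem 5 and Corollary 6).
- We derive binary queries on which every measure in the hierarchy above exceeds the achievable exponent by a factor of at least $4/3-o(1)$ (Theorem 7).
- We introduce *exchange width*, which extends the approach to all fixed queries. It is minor-monotone, and its gain over $\mathit{tw}+1$ is at most a factor $3/2$ (Theorems 8 and 9).

*Structure.* Section 2 fixes notation. Section 3 presents the algorithm, and Section 4 applies it to Andrásfai graphs. Section 5 introduces exchange width.

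## 2 Preliminaries

A *weighted CQ* $Q$ has a non-empty set $V$ of $n$ variables and a collection of atoms. We identify an atom $e$ with its variable set and write $\|Q\|$ for the size of the query. A database over $[d]=\{1,\dots,d\}$ gives each atom a table $f_e:[d]^e\to\mathbb Q\cup\{\infty\}$. The *weight* of $t\in[d]^V$ is $\sum_e f_e(t|_e)$, and $t$ is an *answer* if its weight is finite. Ordinary CQs use only the values $0$ and $\infty$.

We order answers by weight and break ties lexicographically. To *solve* $Q$ means to return the least answer or to report that there is none. Table lookups, additions and comparisons take unit time. The notation $\tilde O$ hides polylogarithmic factors in the size of the data.

The *Gaifman graph* $G$ joins two variables if they occur in a common atom. For $D\subseteq V$, let $N(D)$ be the set of vertices outside $D$ that have a neighbour in $D$, and let $N[D]=D\cup N(D)$.

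A *tree decomposition* (TD) assigns bags $B(u)\subseteq V$ to the nodes of a tree. Every edge must lie in a bag, and the nodes whose bags contain a given vertex must form a non-empty subtree. The least possible size of a largest bag is $\mathit{tw}(G)+1$.

A *fractional independent set* is a function $\mu:V\to[0,1]$ with total weight at most one on each atom. *Adaptive width* is the maximum over such $\mu$ of the minimum over TDs of $\max_u\mu(B(u))$.

A *polymatroid* is a monotone submodular function $h:2^V\to\mathbb R$ with $h(\emptyset)=0$. We put $h(X\mid Y)=h(X\cup Y)-h(Y)$ and say that $Y$ *spans* $X$ if this is zero. By submodularity, spanning is transitive, and the sets spanned by $Y$ are closed under union.

The *Combinatorial Clique Hypothesis* says that no combinatorial algorithm detects a $q$-clique in a $d$-vertex graph in time $O(d^{q-\varepsilon})$, for any $q\ge3$ and $\varepsilon>0$ (see [8]). As usual, "combinatorial" informally excludes the techniques behind fast matrix multiplication. We use the hypothesis only in Theorem 5(2).

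## 3 Revisiting Local Optimality

**Definition 1.** For $v\in V$ and $s\in[d]^{N(v)}$, the *best response* $r_v(s)$ is the smallest value of $v$ that minimises $\sum_{e\ni v}f_e$ under $s$. An assignment $t$ is *stable* if $t(v)=r_v(t|_{N(v)})$ for every $v$.

**Lemma 1.** *The least answer is stable.*

*Proof.* Otherwise, replace the value of some variable by its best response. This either lowers the weight, or preserves it and gives a lexicographically smaller answer. ∎

It therefore suffices to list the stable assignments. The following structure makes that list short.

**Definition 2.** A *cyclic ordering* of $G$ consists of a linear order $v_1,\dots,v_n$ and a partition $V=V_0\cup V_1\cup V_2$, such that all later neighbours of a vertex in $V_c$ lie in $V_{c+1}$. Class indices are taken modulo 3.

Each class is independent. Moreover, $G$ has no triangle, since the two later vertices of a triangle would lie in the same class.

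Suppose that we reveal a stable assignment in the given order and reach $v\in V_c$. Its value can be predicted in two ways. We can read it from the assignment to $V_c$. We can also compute it from the assignment to $V_{c+1}$ and the values already revealed. So each variable is covered by two of the three classes, just as each variable of the triangle query is covered by two of three atoms.

Algorithm 1 keeps a non-empty list $L_c\subseteq[d]^{V_c}$ of candidates for each class, together with an assignment $p$ to $v_1,\dots,v_{j-1}$. Initially, $j=1$ and $L_c=[d]^{V_c}$. Unchanged lists are passed by reference.

> **Algorithm 1:** $\mathrm{Stable}(j,p,L_0,L_1,L_2)$
>
> 1. If $|L_c|\ge|L_{c+1}|\,|L_{c+2}|$ for some $c$, fix one such $c$. Extend each pair in $L_{c+1}\times L_{c+2}$ by the best responses on $V_c$. Output those results that are stable and extend $p$, and return.
> 2. Otherwise, let $V_c$ be the class of $v_j$.
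>    - Split $L_c$ into parts $L_c^a$ according to the value $a$ of $v_j$.
>    - Split $L_{c+1}$ into parts $L_{c+1}^a$ according to the best response $a$ of $v_j$. To compute it, read the earlier neighbours from $p$ and the later neighbours from the list element.
> 3. For each $a$ for which both parts are non-empty, recurse at $j+1$ with these two parts, the list $L_{c+2}$, and $p$ extended by $v_j\mapsto a$.

**Theorem 2.** *Let $Q$ be a weighted CQ with $n$ variables, given with a cyclic ordering of its Gaifman graph. There are at most $d^{n/2}$ stable assignments. They can be listed, and $Q$ can be solved, in time $\mathrm{poly}(\|Q\|)\cdot d^{n/2+1}$. If all degrees are at most $n/2-1$, then time $\mathrm{poly}(\|Q\|)\cdot d^{n/2}$ suffices.*

*Proof.* Every list element agrees with $p$ on their common variables. Hence all lists are singletons when $j=n+1$, and Step 1 applies at the latest then. That step is well defined because $V_c$ is independent.

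Let $t$ be stable. Consider a call in which $t$ extends $p$ and $t|_{V_c}\in L_c$ for every $c$. The initial call has this property. If Step 1 applies, it outputs $t$. Otherwise, Step 2 places both relevant restrictions of $t$ in the parts with index $a=t(v_j)$, and the corresponding recursive call has the same property. Thus $t$ is output. It is output only once, because distinct leaves of the recursion have incompatible prefixes $p$.

Give each call the potential

$$\Phi=\sqrt{|L_0|\,|L_1|\,|L_2|}\ \ge 1.$$

By the Cauchy–Schwarz inequality, the potentials of its children sum to

$$\sqrt{|L_{c+2}|}\;\sum_a\sqrt{|L_c^a|\,|L_{c+1}^a|}\ \le\ \Phi .$$

The initial potential is $d^{n/2}$. This therefore bounds the total potential at each depth, and also the total potential of the leaves.

If Step 1 applies, then $|L_{c+1}|\,|L_{c+2}|\le\Phi$, so it examines at most $\Phi$ pairs. This proves the bound on the number of stable assignments. If Step 1 does not apply, then $|L_c|<\Phi$ for every $c$, so Step 2 scans fewer than $2\Phi$ elements. An initial list with more than $d^{n/2}$ elements is never scanned and need not be written down.

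There are at most $n+1$ depths. The work thus amounts to $\mathrm{poly}(n)\cdot d^{n/2}$ elementary steps and best responses, using a reusable array of $d$ buckets for the splits. A best response is found by trying all $d$ values. If the degrees are at most $n/2-1$, all best responses can instead be tabulated beforehand in time $\mathrm{poly}(\|Q\|)\cdot d^{n/2}$. By Lemma 1, comparing the listed assignments solves $Q$. ∎

### 3.1 Stability in Other Approaches

The potential and the case distinction in Step 1 come from the worst-case optimal triangle join of Ngo, Porat, Ré and Rudra [19]. The chain algorithm of [3] extends such joins to functional dependencies. In our setting, the relation represented by a list changes with the revealed prefix. Recovering variables of an isolated solution from the other variables is also the idea behind the satisfiability coding lemma [20].

The largest possible number of fixed points of functions $r_v$ is measured by the *guessing number* of Riis [21]. The bound $n/2$ on this number is known for odd cycles of length at least five [11]. For the Wagner graph, it follows from the index coding results of [6]. It does not hold for all triangle-free graphs [10].

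## 4 Andrásfai Queries

For $k\ge2$ and $n=3k-1$, the *Andrásfai graph* $A_k$ has vertex set $\mathbb Z_n$. The neighbours of $v$ are $v+k,\dots,v+2k-1$. Thus $A_k$ is $k$-regular, and any $k$ cyclically consecutive vertices are independent.

**Lemma 3.** *The graph $A_k$ has a cyclic ordering.*

*Proof.* Write each vertex in $\{0,\dots,3k-2\}$ as $ck+i$ with $c\in\{0,1,2\}$ and $0\le i<k$. Put it in $V_c$, and order the vertices by $3i+c$.

The classes are independent. For $c\in\{0,1\}$, the vertices $ck+i$ and $(c+1)k+i'$ are adjacent exactly when $i'\ge i$. The endpoint in $V_{c+1}$ is then the later one. The vertices $2k+i$ and $i'\in V_0$ are adjacent exactly when $i'>i$. The endpoint in $V_0$ is then the later one. ∎

Cyclic orderings pull back along graph homomorphisms, with ties broken arbitrarily. A graph has circular chromatic number below three exactly when it has a homomorphism to some $A_k$ [7]. Hence all these graphs have cyclic orderings.

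**Lemma 4.** *We have $\mathit{tw}(A_k)+1=2k-1$.*

*Proof.* Let $\Gamma(Y)$ be the set of all vertices with a neighbour in $Y$. It is a union of $|Y|$ distinct cyclic intervals of length $k$. Suppose that $\Gamma(Y)\ne\mathbb Z_n$ and that it consists of $s$ maximal intervals. A maximal interval of length $\ell$ contains at most $\ell-k+1$ intervals of length $k$. Therefore

$$|\Gamma(Y)|\ge|Y|+s(k-1).\tag{1}$$

*Claim A. Every independent set has at most $k$ vertices.*

A non-empty independent set $Y$ is disjoint from $\Gamma(Y)$. By (1), we get $2|Y|+k-1\le3k-1$.

*Claim B. Let $Y,Z$ be disjoint sets with no edge between them. If both contain an edge, then $|Y|+|Z|\le k+1$.*

Since $A_k$ has no triangle, the endpoints of an edge in $Y$ have disjoint neighbourhoods. The complement of $\Gamma(Y)$ thus has at most $k-1$ vertices. It contains $Z$, and hence an edge, so it cannot be a single interval. It follows that $s\ge2$. Now (1) gives $|Z|\le 3k-1-|Y|-2(k-1)$, as claimed.

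*Completion of the proof.* Suppose that some TD has all bags of size at most $2k-2$. After contracting tree edges, we may assume that no bag is contained in an adjacent one. Adjacent bags then share at most $2k-3$ vertices.

A tree edge divides the remaining vertices, of which there are at least $k+2$, into two sides with no graph edge between them. By Claims A and B, exactly one side contains a graph edge. Direct the tree edge towards that side.

Some node $u$ has no outgoing tree edge. The set $V\setminus B(u)$ is the union of the far sides of the tree edges at $u$. Each of these sides is independent, and no graph edge joins two of them. So $V\setminus B(u)$ is an independent set of size at least $k+1$, contradicting Claim A.

For the upper bound, take an independent set $I$ of size $k$. Use a central bag $V\setminus I$, with a leaf bag $N[v]$ for each $v\in I$. ∎

**Theorem 5.** *Let $k\ge3$, so that tree decompositions give the exponent $2k-1$ for $A_k$.*

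1. *Every weighted CQ with Gaifman graph $A_k$ can be solved by a deterministic combinatorial algorithm in time $\mathrm{poly}(\|Q\|)\cdot d^{(3k-1)/2}$.*
2. *Let $k$ be odd, and consider the CQ with a separate binary relation for each edge of $A_k$. Under the Combinatorial Clique Hypothesis, no combinatorial algorithm decides whether it has an answer in time $O(d^{(3k-1)/2-\varepsilon})$ for any $\varepsilon>0$.*

*Proof.* Part (1) follows from Theorem 2 and Lemma 3, since $k\le n/2-1$.

For part (2), note that $n$ is even and coprime to $k$. The edges $\{2jk,(2j+1)k\}$ with $0\le j<n/2$ therefore form a perfect matching. Consider one of them, say $\{x,x+k\}$. The vertices adjacent to neither endpoint are $x+1,\dots,x+k-1$, and they are independent. Hence every two matching edges are joined by an edge. In particular, $A_k$ has a $K_{n/2}$ minor.

Given a graph $F$ on $[d]$, put the equality relation on the matching edges and the adjacency relation of $F$ on all other edges. The query has an answer exactly when $F$ has a clique of size $n/2$. The reduction takes time $O(d^2)$. ∎

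**Example 1.** The graph $A_3$ is the Wagner graph, one of the four forbidden minors for treewidth three. Lemma 3 orders its vertices as $0,3,6,1,4,7,2,5$. Theorem 5 lowers the running time from $O(d^5)$ to $O(d^4)$.

As $k$ grows, the ratio of the two exponents tends to $3/4$. The dependence on the query is polynomial, so the gain also holds over the Boolean domain.

The answers that are not stable can be recovered by reverse search [5].

**Corollary 6.** *Fix a CQ with Gaifman graph $A_k$, where $k\ge3$. All its answers can be enumerated with constant delay after $O(d^{(3k-1)/2}\log d)$ preprocessing.*

*Proof.* List the stable answers. For each $v$ and each $s\in[d]^{N(v)}$, sort the values of $v$ by their local weight and then by value, and record their positions. This takes time $O(d^{k+1}\log d)$.

Let $t$ be an unstable answer, and take its first variable that is not at its best response. Define the *parent* of $t$ by moving this variable one position towards the front of its sorted list. The parent is a smaller answer. Hence the answers form a forest whose roots are the stable answers.

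Every child arises from its parent by moving one variable one position back. So there are at most $n$ possible children, and each can be tested in constant time. Traverse each tree depth-first, printing nodes of even depth on entry and nodes of odd depth on exit. This gives constant delay. ∎

Database theory usually measures time in the maximum number $N$ of tuples per relation, where only tuples of finite weight are listed. The same factor is gained in that setting.

**Theorem 7.** *For $k\ge3$, obtain $H_k$ from $A_k$ by replacing each edge with $4k^2$ internally disjoint paths of length two. The weighted CQ with one binary atom per edge of $H_k$ can be solved combinatorially in time $O(N^{(3k-1)/2})$, whereas $\mathit{adw}(H_k)>2k-2$.*

*Proof.* Each original variable has at most $N$ relevant values, which we rename to elements of $[N]$. For each path $u,x,v$, scan all pairs of tuples from its two relations. This finds the best value of $x$ for all values of $u$ and $v$ in time $O(N^2)$. Adding the resulting weights over parallel paths gives an instance on $A_k$ with $d=N$. We solve it by Theorem 5, breaking ties on the original variables first, and restore the middle vertices.

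For the width, give weight $1-\frac1{2k}$ to the original vertices and $\frac1{2k}$ to the middle vertices. This is a fractional independent set. Consider any TD of $H_k$.

Suppose that the endpoints of some edge $uv$ of $A_k$ share no bag. The subtree of each corresponding middle vertex then contains the path between the subtrees of $u$ and $v$. So one bag contains all $4k^2$ of these vertices and has weight at least $2k$.

Otherwise, the TD restricts to a TD of $A_k$. By Lemma 4, some bag has weight at least $(2k-1)(1-\frac1{2k})>2k-2$. ∎

## 5 Exchange Width

Lemma 1 applies equally to sets of variables: in the least answer, the values on $N(D)$ determine those on $D$. We can use this dependency once we can afford a table on $N[D]$. The next definition describes the situation in which every affordable dependency already holds.

**Definition 3.** An *exchange polymatroid* of $G$ is a polymatroid $h$ with $h(\{v\})\le1$ for all $v$, such that every $D\subseteq V$ satisfies

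$$h(N[D])=h(N(D))\qquad\text{or}\qquad h(N[D])=h(V).$$

The *exchange width* $\mathit{xw}(G)$ is the maximum of $h(V)$ over these polymatroids.

The maximum exists because the conditions define a finite union of polytopes.

We use the following special case of the PANDA theorem of Abo Khamis, Ngo and Suciu [4]. Fix a join over $V$ that contains a unary relation of size $d$ for each variable. Its other relations may satisfy specified functional dependencies. Fix also a non-empty family $\mathcal B$ of subsets of $V$, and let

$$\beta=\max_h\min_{B\in\mathcal B}h(B).$$

Here $h$ ranges over the polymatroids with $h(\{v\})\le1$ for all $v$ and $h(Y\mid X)=0$ for each dependency $X\to Y$. On input of size $M$, PANDA computes tables $(T_B)_{B\in\mathcal B}$ in time $\tilde O(M+d^\beta)$. Every tuple $t$ of the join satisfies $t|_B\in T_B$ for some $B$.

**Theorem 8.** *Every fixed weighted CQ with Gaifman graph $G$ can be solved combinatorially in time $\tilde O(d^{\mathit{xw}(G)})$.*

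*Proof.* We describe a branching procedure. A state consists of a family $\mathcal D$ of non-empty subsets of $V$. For each $D\in\mathcal D$, it also holds a table $P_D$ on $N[D]$ that satisfies $N(D)\to D$. Initially, $\mathcal D$ is empty. A branch stops when $V\in\mathcal D$.

In any other state, apply PANDA to the join of the unary domains and the tables $P_D$. As $\mathcal B$, take the sets $N[D]$ for all non-empty $D\notin\mathcal D$. Branch on these sets $D$. In the branch for $D$, group $T_{N[D]}$ by $N(D)$. From each group, keep the row that minimises $\sum_{e\cap D\ne\emptyset}f_e$, breaking ties lexicographically. The kept rows form $P_D$, and $D$ joins $\mathcal D$.

Suppose that a least answer $t$ exists and that its restrictions belong to all current tables. Then $t|_{N[D]}\in T_{N[D]}$ for some new $D$. This row is kept, since substituting a better row of its group into $t$ would give a smaller answer. So some branch ends with $P_V=\{t\}$. We return the least answer found in a final table, if there is one.

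To bound the time, let $h$ attain $\beta$ in some state. The truncation $h'=\min(h,\beta)$ is a polymatroid. For $D\in\mathcal D$, it satisfies $h'(N[D])=h'(N(D))$. For every other non-empty $D$, including $V$, it satisfies $h'(N[D])=\beta$. Thus $h'$ is an exchange polymatroid, and $\beta\le\mathit{xw}(G)$.

We also have $\mathit{xw}(G)\ge1$, as witnessed by $X\mapsto\min(|X|,1)$. The number of states depends only on $G$. By induction along each branch, all table sizes and running times are $\tilde O(d^{\mathit{xw}(G)})$. ∎

To compare exchange width with treewidth, we recall tangles. A *separation* $(A,B)$ satisfies $A\cup B=V$ and has no edge between $A\setminus B$ and $B\setminus A$. Its *order* is $|A\cap B|$. A *tangle* $\tau$ of order $\theta$ chooses one of $(A,B)$ and $(B,A)$ for each separation of order below $\theta$. The first component of a chosen pair is called *small*, and no three small sides may induce subgraphs whose union is $G$.

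Robertson and Seymour [22] prove that $G$ has a tangle of order $\theta\ge\frac23(\mathit{tw}(G)+1)$. They also prove that

$$h_\tau(X)=\min\bigl(\{\theta\}\cup\{\,|A\cap B| : (A,B)\in\tau,\ X\subseteq A\,\}\bigr)$$

is the rank function of a matroid of rank $\theta$ on $V$.

**Theorem 9.** *Exchange width has the following properties.*

1. *If $G'$ is a minor of $G$, then $\mathit{xw}(G')\le\mathit{xw}(G)$.*
2. *Every graph satisfies $\frac23(\mathit{tw}(G)+1)\le\mathit{xw}(G)\le\mathit{tw}(G)+1$.*
3. *For $k\ge3$, we have $\mathit{xw}(A_k)\le(3k-1)/2$, with equality for odd $k$.*

*Proof.* (1) Let $(B_x)_{x\in V(G')}$ be the connected branch sets of the minor, and let $h'$ be an exchange polymatroid of $G'$. Put $\varphi(X)=\{x:B_x\cap X\ne\emptyset\}$ and $h=h'\circ\varphi$. Then $h$ is a polymatroid with singleton values at most one, and $h(V)=h'(V(G'))$.

Given $D\subseteq V$, let $D'=\{x:B_x\subseteq D\}$. A branch set that meets $N[D]$ and is not contained in $D$ must meet $N(D)$. Hence

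$$\varphi(N[D])=D'\cup\varphi(N(D))\qquad\text{and}\qquad N_{G'}(D')\subseteq\varphi(N(D)).$$

If $N_{G'}(D')$ spans $D'$, it follows that $h(N[D])=h(N(D))$. Otherwise, $N_{G'}[D']$ has full rank, and so $h(N[D])=h(V)$.

(2) For the upper bound, suppose that an exchange polymatroid has $h(V)>\mathit{tw}(G)+1$. Root an optimal TD, and let $W_u$ be the union of the bags in the subtree at $u$. We show bottom-up that $B(u)$ spans $W_u$. This is trivial at a leaf.

For a child $c$ of $u$, put $D=W_c\setminus B(u)$. Then $N[D]\subseteq W_c$ and $N(D)\subseteq B(u)$. By induction, $h(N[D])\le h(B(c))<h(V)$, so $N(D)$ spans $D$. This holds for every child, which completes the induction. At the root, we obtain $h(V)\le\mathit{tw}(G)+1$, a contradiction.

For the lower bound, it suffices to show that $h_\tau$ is an exchange polymatroid. Let $D\subseteq V$. We may assume $h_\tau(N(D))<\theta$, and we choose $(A,B)\in\tau$ attaining this value. Put $C=D\setminus A$. Since $N(D)\subseteq A$, the pair $(A\cup C,B\setminus C)$ is a separation of the same order.

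If this pair belongs to $\tau$, then $h_\tau(N[D])=h_\tau(N(D))$. Otherwise, $B\setminus C$ is small. The subgraphs induced by $A$, $B\setminus C$ and $N[D]$ cover $G$. So no small side contains $N[D]$, and $h_\tau(N[D])=\theta$.

(3) Suppose that an exchange polymatroid of $A_k$ has $h(V)>n/2$. Closed neighbourhoods have size $k+1\le n/2$, so every vertex is spanned by its neighbours.

Take the cyclic ordering of Lemma 3, and let $U_j=\{v_1,\dots,v_j\}$. If $v_j\in V_c$, then $U_{j-1}\cup V_b$ spans $v_j$ for both $b=c$ and $b=c+1$. For these two indices,

$$h(\{v_j\}\mid U_{j-1})=h(V_b\mid U_{j-1})-h(V_b\mid U_j).$$

For the third index, the right-hand side is non-negative. Summing over $j$ and all three indices gives

$$2h(V)\le h(V_0)+h(V_1)+h(V_2)\le n,$$

a contradiction.

For odd $k$, the proof of Theorem 5 exhibits a $K_{n/2}$ minor. The cardinality function is an exchange polymatroid of a complete graph, so (1) gives equality. ∎

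**Corollary 10.** *For every fixed $w$, there exists a linear-time algorithm that decides whether $\mathit{xw}(G)\le w$.*

*Proof.* By Theorem 9, these graphs form a minor-closed class of treewidth below $3w/2$. The class has finitely many excluded minors [23]. Bodlaender's algorithm checks the treewidth bound in linear time, and Courcelle's theorem then gives a linear-time test for each excluded minor (see [12]). ∎

This proof is non-constructive, since it does not provide the excluded minors.

## 6 Conclusion

We have shown that tree decompositions can overestimate the worst-case exponent of combinatorial query evaluation by a factor approaching $4/3$. This holds for treewidth on dense databases, and for every measure from adaptive width to hypertree width when time is measured in relation size. Exchange width extends the underlying argument to all fixed queries and remains tractable to check for each fixed bound.

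Three questions remain open. First, the supremum of $(\mathit{tw}+1)/\mathit{xw}$ lies between $4/3$ and $3/2$, and we do not know its value. In particular, exchange width cannot yield the exponent $o(\mathit{tw})$ asked about in [17]. Second, Theorem 2 has polynomial dependence on the query, whereas Theorem 8 is proved only for fixed queries. Third, our algorithms optimise and enumerate, but they do not count answers within the same time bound.
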